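# Which Couplings Give Deep Quantum Neural Networks a Depth-Independent Gradient Bound?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Hsieh, Liu and Tao proved that a quantum neural network with uniformly random angles has a gradient bound independent of its size and depth if the measured qubits meet the rest of the circuit only through $L$ layers of CZ gates. The rest of the circuit is arbitrary. We ask which gates $G$ can replace the CZ layer. For one measured qubit, and for any number when $G$ has full operator Schmidt rank, we give an exact linear-algebraic criterion. If it holds, the mean squared gradient is at least $e^{-O(L)}$ for every choice of the remaining circuit. Otherwise, for all large $L$, some choice makes the loss identically zero. Every two-qubit coupling passes except the dual-unitary ones. Partial swaps with two neighbours fail, as does almost every coupling of $S$ measured qubits to at least $2S$ others. With a coherent error of size $\varepsilon$ in the CZ layer, a bound survives for $(\ln 2+o(1))/\varepsilon^2$ layers, and in the worst case no longer. Without the rank hypothesis there is no computable criterion: the question is undecidable for gates of one fixed size.

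## I. Introduction

Quantum neural networks (QNNs) are parameterized circuits, usually trained by gradient methods from a random starting point. When the random circuit resembles a unitary 2-design, its gradient is exponentially small in the number of qubits [2]. This barren plateau is a central obstacle to training deep circuits [4].

The controlled-layer QNN (CL-QNN) of Zhang, Hsieh, Liu and Tao [1] has an unusually strong guarantee against it. Its $S$ measured qubits carry random single-qubit rotations and are joined to the other qubits by a few CZ layers. Between these layers, the other qubits may run *any* circuit. The mean squared gradient is bounded below by a quantity that depends only on $S$ and the number of layers.

The proof in Ref. [1] uses the fact that CZ commutes with $Z$. Many native gates lack this property, and so does a slightly miscalibrated CZ gate. This paper determines how far the guarantee extends.

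The guarantee does not need commutation, but it is exceptional. For a generic coupling to enough qubits, the unmeasured circuit can detect errors on the measured qubits and can also adjust their rate. Feedback then cancels the loss exactly, at all angles at once.

### A. Related Works

Table I lists the closest results. The general lower bounds of Refs. [3, 5–7] use randomness throughout the circuit, so they do not cover an arbitrary unmeasured part. Ref. [8] obtains gradient bounds by inserting extra trainable channels into a given circuit. We know of no earlier characterization of the couplings that give a bound uniform over the unmeasured circuit.

**Table I.** Gradient and variance bounds, and the randomness they use.

| Structure | Randomness | Result |
|---|---|---|
| Shallow or finite local depth [3, 5] | Every block is a local 2-design | Lower bound exponential in the (local) depth |
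| Clifford gates and Pauli rotations [6] | Independent angles throughout | Upper and lower bounds |
| Arbitrary fixed layers [7] | Local 2-designs on all subsystems between layers | Transfer-matrix formula and lower bounds |
| CZ coupling, arbitrary deep blocks [1] | Angles on the measured qubits | Lower bound independent of size and depth |
| General coupling, arbitrary deep blocks (here) | Angles on the measured qubits | Exact criterion for $S=1$ or full rank; undecidable in general |

Several ideas come from elsewhere. Orthogonality of Pauli paths is standard [6, 9], and Ref. [7] groups Pauli strings by support as we do. Our criterion resembles the span condition in the theorem of Duan, Feng and Ying on perfect discrimination of channels [10], though the operators and the task differ. Srivastava et al. [11] identify couplings that hide environmental memory from randomized benchmarking, an effect related to the sufficiency half of our criterion. Undecidability of an exact-zero question in quantum theory appears in Ref. [12]. Our reduction uses Post's argument for reversible rewriting rules [13].

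Section II fixes notation, Section III states the theorems, and Section IV applies them to specific gates. Section V concludes. All proofs are in the appendices.

## II. Preliminary

We call the first $S$ of the $N$ qubits the *probe* $A$, and the others the *bulk*. The first $k$ bulk qubits form the *port* $B$. A *coupling* is a unitary $G$ on $AB$.

The letters $P,Q$ denote Pauli strings on the probe, and $\operatorname{supp}P\subseteq[S]=\{1,\dots,S\}$ is the set where $P$ is not the identity. Write $G=\sum_P P\otimes G_P$. We say that $G$ has *full operator Schmidt rank* if the $4^S$ operators $G_P$ are linearly independent.

For an operator $\tau$ on the port, define a map on probe operators by
$$\Lambda_\tau(\xi)=\operatorname{Tr}_B[G(\xi\otimes\tau)G^\dagger].$$
This is a channel when $\tau$ is a state. Its Pauli matrix elements are
$$2^{-S}\operatorname{Tr}[P\Lambda_\tau(Q)]=\operatorname{Tr}[H_{PQ}\,\tau],\qquad H_{PQ}=2^{-S}\operatorname{Tr}_A[(Q\otimes I)G^\dagger(P\otimes I)G].\tag{1}$$
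Each $H_{PQ}$ is a Hermitian operator on the port.

## III. Main results

### A. Controlled-layer QNNs with a general coupling

Consider the circuit and loss
$$V=(W_L\otimes W_L')\,G\cdots(W_1\otimes W_1')\,G\,(W_0\otimes W_0'),\qquad f(\boldsymbol\theta)=\langle0^N|V^\dagger(O\otimes I)V|0^N\rangle,$$
where $O=Z^{\otimes S}$. Each $W_\ell$ applies $R_XR_YR_X$ to every probe qubit, with $R_\sigma(\theta)=e^{-i\theta\sigma}$. All angles are independent and uniform on $[0,2\pi]$. The *deep blocks* $W_\ell'$ are arbitrary unitaries on the bulk. Define
$$v_L(G)=\inf_{N,\,W_0',\dots,W_L'}\ \mathbb E_{\boldsymbol\theta}f^2 .$$

Lemma 1 shows that $\mathbb Ef=0$ and $\mathbb E\|\nabla f\|^2\ge4\,\mathbb Ef^2$. Hence $4v_L(G)$ bounds the mean squared gradient at every size and depth. By conditioning, this remains true if the deep blocks have their own independent random parameters.

We say that $G$ *protects* if $v_L(G)>0$ for every $L\ge1$. It *fails at $L$* if some deep blocks give $f(\boldsymbol\theta)=0$ for all $\boldsymbol\theta$. It *eventually fails* if it fails at all sufficiently large $L$.

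When $G$ is a CZ layer, $V$ is a CL-QNN with $L+1$ blocks whose first CZ layer is empty. Theorem 1 of Ref. [1] then gives $v_L(G)\ge8^{-S(L+1)}$.

### B. Trainability

Define families of subsets of $[S]$ by $\mathcal A_0=\{[S]\}$ and
$$a\in\mathcal A_{\ell+1}\iff I_B\in\operatorname{span}_{\mathbb R}\{H_{PQ}:\operatorname{supp}Q=a,\ \operatorname{supp}P\in\mathcal A_\ell\}.\tag{2}$$
The *span condition* is that no family $\mathcal A_\ell$ is empty. Each family determines the next and there are finitely many families, so this is a finite linear-algebra test. For $S=1$ it reduces to
$$I_B\in\operatorname{span}_{\mathbb R}\{H_{PQ}:P,Q\in\{X,Y,Z\}\}.\tag{3}$$
In words, some linear combination of the entries of the Bloch matrix of $\Lambda_\tau$ takes the same nonzero value for every port state $\tau$.

**Theorem 1.**

(i) *If $G$ satisfies the span condition, there is $\mu=\mu(G)<\infty$ such that $v_L(G)\ge4^{-S(L+1)}\mu^{-L}$ for all $L\ge1$.*

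(ii) *Suppose that $S=1$ or that $G$ has full operator Schmidt rank. If the span condition does not hold, then $G$ eventually fails.*

For the couplings in (ii) there is therefore no intermediate behaviour. Either a bound of the form proved in Ref. [1] holds, or the landscape can be exactly flat.

Next we ask how long the guarantee lasts for an imperfect CZ layer. Put $\varepsilon(G)=\frac12\|[G,O\otimes I]\|$. A coupling within operator-norm distance $\varepsilon$ of a CZ layer has $\varepsilon(G)\le\varepsilon$.

**Theorem 2.** *Let $S\ge1$ and $0<\varepsilon<1$. If $\varepsilon(G)\le\varepsilon$ and $(1-\varepsilon^2)^L>\frac12$, then*
$$v_L(G)\ge4^{-S(L+1)}\big(2(1-\varepsilon^2)^L-1\big)^2 .$$
*Conversely, there is a coupling with $k=S+2$ and $\varepsilon(G)=\varepsilon$, at distance $\varepsilon+O(\varepsilon^3)$ from a CZ layer, that fails at every $L$ with $(1-\varepsilon^2)^L\le\frac12$.*

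Finally, no refinement of the span condition can give a computable test for all couplings. Fix a Turing machine $\mathsf U$ whose halting problem on unary inputs $n\ge1$ is undecidable.

**Theorem 3.** *There are constants $S,k,C$ and a computable sequence of couplings $G_n$ on $S+k$ qubits, with algebraic entries, such that:*

(i) *if $\mathsf U$ does not halt on $n$, then $v_L(G_n)\ge4^{-n}C^{-L}$ for all $L\ge1$;*

(ii) *if $\mathsf U$ halts on $n$, then $G_n$ eventually fails.*

*In particular, it is undecidable whether a coupling of this fixed size protects.*

The failures in these theorems use specially designed deep blocks. They rule out bounds that hold for all deep blocks, which is the kind of bound proved in Ref. [1]. They do not assert that typical deep blocks give a flat landscape.

## IV. Applications

### A. Two-qubit gates

Up to single-qubit unitaries, every two-qubit gate is $e^{i(a_1XX+a_2YY+a_3ZZ)}$ [14]. Put $\lambda_i=\prod_{j\ne i}\cos2a_j$. All three $\lambda_i$ vanish exactly when at least two of the cosines vanish. These are the dual-unitary gates [15], which include SWAP and iSWAP.

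**Corollary 1.** *Let $S=k=1$. A dual-unitary gate fails at every $L\ge1$. Every other gate protects, with*
$$v_L\ge4^{-(L+1)}(\lambda_1^2+\lambda_2^2+\lambda_3^2)^L.$$

### B. Exchange with two neighbours

In the experiments of Ref. [1], the probe has two neighbours on a ring. Replace the two CZ gates by partial swaps:
$$G_\varphi=e^{i\varphi\,\mathrm{SWAP}_{AB_2}}\,e^{i\varphi\,\mathrm{SWAP}_{AB_1}},\qquad0<\varphi<\pi/2 .$$
Each factor alone protects, by Corollary 1.

**Corollary 2.** *Every $G_\varphi$ eventually fails. For sufficiently small $\varphi$, it fails at $L=\lceil\varphi^{-2}\rceil$. At that same $L$, deep blocks that supply a fresh maximally mixed port in each layer give $\mathbb Ef^2\ge1/250$.*

Modelling the deep circuit as a memoryless bath can thus predict a constant variance where the worst-case variance is zero.

### C. Generic couplings

**Corollary 3.** *If $k\ge2S$, every coupling outside a closed set of Haar measure zero eventually fails.*

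## V. Conclusion

For one measured qubit, and for couplings of full operator Schmidt rank, the depth-independent guarantee of Ref. [1] holds exactly when the span condition does. This admits all two-qubit gates that are not dual-unitary, and excludes almost all couplings with $k\ge2S$. Near a CZ layer, the worst-case lifetime of the guarantee is given by Theorem 2. For unrestricted couplings the question is undecidable.

We have not optimized the size of the gates in Theorem 3. Whether the question is decidable for $S=2$ remains open.

## Appendix A: Technical Lemmas

On bulk operators define
$$\Phi_{PQ}(\tau)=2^{-S}\operatorname{Tr}_A[(P\otimes I)G(Q\otimes\tau)G^\dagger],$$
so that $\operatorname{Tr}\Phi_{PQ}(\tau)=\operatorname{Tr}[H_{PQ}\tau]$. Let $\mathcal W_\ell$ be conjugation by $W'_\ell$.

A *path* is a sequence $\omega=(Q_1,P_1,\dots,Q_L,P_L)$ with $\operatorname{supp}P_\ell=\operatorname{supp}Q_{\ell+1}$ for $\ell<L$ and $\operatorname{supp}P_L=[S]$. Its *amplitude* is the real number
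$$u(\omega)=\operatorname{Tr}\big[\Phi_{P_LQ_L}\mathcal W_{L-1}\cdots\Phi_{P_1Q_1}\mathcal W_0(|0\rangle\langle0|)\big].$$

**Lemma 1.** *We have $\mathbb Ef=0$, $\ \mathbb E\|\nabla f\|^2\ge4\,\mathbb Ef^2$, and*
$$\mathbb Ef^2\ge4^{-S(L+1)}\sum_\omega u(\omega)^2 .$$
*If all amplitudes vanish, then $f\equiv0$.*

*Proof.* Let $R_\ell(Q,P)=2^{-S}\operatorname{Tr}[QW_\ell PW_\ell^\dagger]$, which vanishes unless $P$ and $Q$ have the same support. Expanding the probe in Pauli strings after each layer gives
$$f=\sum_\omega u(\omega)\prod_{\ell=0}^LR_\ell(Q_{\ell+1},P_\ell).\tag{A1}$$
Here $Q_{L+1}=O$, and $P_0$ is the $Z$-string with the support of $Q_1$.

Up to a phase, the distribution of $R_XR_YR_X$ is invariant under left and right multiplication by Pauli matrices. For $X$, shift an outer angle by $\pi/2$. For $Y$, negate an outer angle and shift the middle one. These multiplications change $R_\ell(Q,P)$ by sign characters that determine $Q$ and $P$. Distinct matrix elements are therefore orthogonal, and so are the products in (A1). Each product has mean zero because $Q_{L+1}\ne I$.

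On one qubit, direct integration shows that the mean squares of the nine Bloch matrix elements are
$$q=\begin{pmatrix}1/2&1/4&1/4\\1/4&3/8&3/8\\1/4&3/8&3/8\end{pmatrix}.\tag{A2}$$
All entries are at least $1/4$, which gives the bound on $\mathbb Ef^2$. Finally, $f$ has frequencies $0,\pm2$ in each angle and no constant term. Parseval's identity gives the gradient bound. ∎

A *strategy* has $L$ rounds, one for each coupling. In each round it chooses a port state $\tau$ and finitely many completely positive (CP) maps with $\sum_o\Gamma_o=\Lambda_\tau$. It applies this instrument to the probe and records the outcome $o$. Its choices may depend on earlier outcomes and on finitely many random coins, but not on the angles.

**Lemma 2.** *For every strategy there are deep blocks whose loss equals, at all angles, the final expectation of $O$ under that strategy.*

*Proof.* Swap the old contents of the port into unused qubits. Prepare a purification of $\tau$ on the port and $k$ further bulk qubits. If the probe is maximally entangled with a reference, applying $G$ gives a purification of the Choi state of $\Lambda_\tau$, and the purifying system lies in the bulk.

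Every finite decomposition of a state into positive operators is produced by a measurement on its purifying system [16]. Thus a bulk measurement implements $\{\Gamma_o\}$. The measurements, coins and feedback act only on the bulk, and can be made unitary with finitely many fresh qubits. ∎

## Appendix B: Proof of Theorem 1

Since $\operatorname{Tr}H_{PI}=0$ for $P\neq I$, induction shows that the empty support lies in no $\mathcal A_\ell$. For $S=1$, the span condition is therefore (3).

**Part (i).** Whenever $I_B$ lies in the span in (2) for a family $\mathcal A$ and a support $a$, fix real coefficients with
$$\sum_{\operatorname{supp}Q=a,\ \operatorname{supp}P\in\mathcal A}m^{\mathcal A,a}_{PQ}H_{PQ}=I_B .$$
The map $\sum m^{\mathcal A,a}_{PQ}\Phi_{PQ}$ then preserves the trace. Let $\mu$ be the largest value of $\sum_{P,Q}(m^{\mathcal A,a}_{PQ})^2$ over these finitely many pairs $(\mathcal A,a)$.

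Fix $a_*\in\mathcal A_L$. On paths with $\operatorname{supp}Q_1=a_*$ and $\operatorname{supp}P_\ell\in\mathcal A_{L-\ell}$ for all $\ell$, put
$$m(\omega)=\prod_{\ell=1}^Lm^{\mathcal A_{L-\ell},\,\operatorname{supp}Q_\ell}_{P_\ell Q_\ell}.$$
Put $m(\omega)=0$ on all other paths.

Sum first over $(Q_L,P_L)$, then over $(Q_{L-1},P_{L-1})$, and so on. Each sum removes a trace-preserving map, so $\sum_\omega m(\omega)u(\omega)=1$ for all deep blocks. The same order of summation gives $\sum_\omega m(\omega)^2\le\mu^L$. By Cauchy–Schwarz, $\sum_\omega u(\omega)^2\ge\mu^{-L}$, and Lemma 1 finishes the proof.

**Part (ii).** After reducing to full rank, we find strategies that rescale one fixed landscape slightly up or down. We then amplify this range until it contains zero.

*Step 1: reduction to full rank.* Let $S=1$ and suppose that the rank is not full. We show that (3) holds.

There is a nonzero matrix $K$ with $\operatorname{Tr}_A[(K\otimes I)G]=0$. Multiplying $G$ on either side by probe unitaries preserves the span in (3), so we may assume $K=\operatorname{diag}(k_0,k_1)$ with $k_0,k_1\ge0$. The blocks $G^{ij}=\langle i|G|j\rangle_A$ then satisfy $k_0G^{00}+k_1G^{11}=0$.

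By unitarity, the Frobenius norms obey $\|G^{00}\|_2^2=2^k-\|G^{10}\|_2^2=\|G^{11}\|_2^2$. So either both blocks vanish or $k_0=k_1$. In both cases $G^{00}+G^{11}=0$, that is, $G_I=0$. It follows that
$$\sum_{P=X,Y,Z}(P\otimes I)G^\dagger(P\otimes I)=-G^\dagger,$$
and hence $H_{XX}+H_{YY}+H_{ZZ}=-I_B$. This is (3).

We may now assume full rank. Let $\bar\Lambda=\Lambda_{I/2^k}$. This channel is unital. Its Choi matrix is positive definite, because in the Pauli basis it is a positive multiple of the Gram matrix of the $G_P$.

*Step 2: responses.* The *response* of an $L$-round strategy is the final expectation of $O$, viewed as a function of $W_1,\dots,W_L$ and as a linear function of the probe operator $\xi$ that enters the first round. Let $\mathcal C_L$ be the set of responses. It is convex. By Lemma 2, it suffices to show that $0\in\mathcal C_L$ for all large $L$.

For any function $y$ of this form and any linear map $\Gamma$ on probe operators, put
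$$(y\diamond\Gamma)(\xi)=y\big(W\Gamma(\xi)W^\dagger\big),$$
where $W$ is one additional rotation layer. Prepending a round gives the rule
$$y_o\in\mathcal C_L,\quad\Gamma_o\text{ CP},\quad\sum_o\Gamma_o=\Lambda_\tau\text{ for a state }\tau\quad\Longrightarrow\quad\sum_oy_o\diamond\Gamma_o\in\mathcal C_{L+1}.\tag{B1}$$

Set $\bar y_0(\xi)=\operatorname{Tr}[O\xi]$ and $\bar y_{L+1}=\bar y_L\diamond\bar\Lambda$. Then $\bar y_L\in\mathcal C_L$, and $\bar y_L(I)=0$ by unitality. By convexity,
$$\mathcal D_L=\{y:\bar y_L\pm\eta y\in\mathcal C_L\text{ for some }\eta>0\}$$
is a real vector space. It has two properties.

(a) If $\Delta$ is a traceless Hermitian port operator, then $\bar y_L\diamond\Lambda_\Delta\in\mathcal D_{L+1}$. To see this, use the port states $I/2^k\pm\eta\Delta$ with small $\eta$.

(b) If $y\in\mathcal D_L$ and $\Gamma$ preserves Hermiticity, then $y\diamond\Gamma\in\mathcal D_{L+1}$. By full rank, the maps $\bar\Lambda/2\pm\kappa\Gamma$ are CP for small $\kappa>0$. Following them by $\bar y_L\pm\eta y$ gives the response $\bar y_{L+1}+2\kappa\eta\,y\diamond\Gamma$. Exchanging the two continuations gives the opposite sign.

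*Step 3: a small rescaling.* Let $\Pi_a$ project onto the span of the Pauli strings with support $a$. It commutes with conjugation by rotation layers. We claim that
$$a\notin\mathcal A_L\quad\Longrightarrow\quad y\circ\Pi_a=\bar y_L\circ\Pi_a\ \text{ for some }y\in\mathcal D_L .\tag{B2}$$
For $L=0$, take $y=0$. Assume (B2) for $L$, and write $y_b$ for the element obtained for $b\notin\mathcal A_L$.

Let $a\notin\mathcal A_{L+1}$. By (2), there is a Hermitian $\tau$, not necessarily positive, that has trace one and is orthogonal to the span in (2). By (1), $\Pi_b\Lambda_\tau\Pi_a=0$ for all $b\in\mathcal A_L$. Put $\Delta=I/2^k-\tau$ and
$$y=\bar y_L\diamond\Lambda_\Delta+\sum_{b\notin\mathcal A_L}y_b\diamond(\Pi_b\Lambda_\tau).$$
Properties (a) and (b) give $y\in\mathcal D_{L+1}$. On the range of $\Pi_a$, the sum over $b$ equals $\bar y_L\diamond\Lambda_\tau$, so $y$ equals $\bar y_{L+1}$ there. This proves (B2).

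Now take $L$ with $\mathcal A_L$ empty. Then $\bar y_{L+1}=\sum_by_b\diamond(\Pi_b\bar\Lambda)\in\mathcal D_{L+1}$. In other words, $(1\pm r)\bar y_{L+1}\in\mathcal C_{L+1}$ for some $r>0$.

*Step 4: amplification.* Let $\Omega(\xi)=2^{-S}\operatorname{Tr}[\xi]\,I$. Both $\Omega$ and $\bar\Lambda$ have positive definite Choi matrices. Choose $\eta>0$ and then $\kappa>0$ so small that
$$\Gamma_-=\kappa(\Omega-\eta\bar\Lambda)\qquad\text{and}\qquad\Gamma_+=\bar\Lambda-\Gamma_-$$
are CP. Put $g=\kappa\eta$. Since $\bar y_\ell(I)=0$, for every $\ell$ we have
$$\bar y_\ell\diamond\Gamma_-=-g\,\bar y_{\ell+1},\qquad\bar y_\ell\diamond\Gamma_+=(1+g)\,\bar y_{\ell+1}.$$

Suppose that $(1\pm r)\bar y_\ell\in\mathcal C_\ell$. Follow $\Gamma_+$ by $(1\pm r)\bar y_\ell$ and $\Gamma_-$ by $(1\mp r)\bar y_\ell$. By (B1),
$$\big(1\pm(1+2g)r\big)\bar y_{\ell+1}\in\mathcal C_{\ell+1}.$$
So $r$ grows by the fixed factor $1+2g$ in each round. Once $r\ge1$, convexity gives $0\in\mathcal C_\ell$. ∎

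## Appendix C: Proof of Theorem 2

Let $\Phi_+(\tau)$ be the sum of $G_P\tau G_P^\dagger$ over the $P$ that commute with $O$, and let $\Phi_-(\tau)$ be the sum over those that anticommute. These maps form an instrument on the bulk, and $\Phi_{OO}=\Phi_+-\Phi_-$.

The operator $G_-=\frac12(G-OGO)$ has norm $\varepsilon(G)$, so
$$\Phi_-^\dagger(I)=2^{-S}\operatorname{Tr}_A[G_-^\dagger G_-]\le\varepsilon^2I .$$
Run the bulk alone, with this instrument in place of each coupling. Given any history, the minus outcome has probability at most $\varepsilon^2$. If $n_-$ counts the minus outcomes, then
$$u(O,\dots,O)=\mathbb E(-1)^{n_-}\ge2\Pr[n_-=0]-1\ge2(1-\varepsilon^2)^L-1 .$$
Lemma 1 gives the lower bound.

For the converse, let the port consist of $S$ partner qubits, a flag $F$ and a switch $T$. With $\varphi=\arcsin\varepsilon$, take
$$G=\mathrm{CZ}^{\otimes S}\exp\big(i\varphi\,X_1\otimes X_F\otimes|1\rangle\langle1|_T\big),$$
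where each probe qubit has a CZ gate with its partner. Then $\varepsilon(G)=\varepsilon$ and $\|G-\mathrm{CZ}^{\otimes S}\|=2\sin(\varphi/2)=\varepsilon+O(\varepsilon^3)$.

In each round, supply maximally mixed partners and a flag in $|0\rangle$, and then measure the flag. If the switch is $1$, the first probe qubit is flipped with probability $\varepsilon^2$, and the flag reports the flip. If the switch is $0$, there is no flip. In both cases the probe is completely dephased. Only the path $(O,\dots,O)$ survives, and its amplitude is $\mathbb E(-1)^{\#\text{flips}}$.

Keeping the switch at $0$ gives amplitude $1$. Keeping it at $1$ until the first flip, and at $0$ afterwards, gives amplitude $2(1-\varepsilon^2)^L-1\le0$. A suitable random mixture of these two strategies gives amplitude $0$. ∎

## Appendix D: Proof of Theorem 3

We first encode a cancellation problem for matrices in a coupling, and then encode $\mathsf U$ in the matrices.

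Let $\mathcal V$ be a finite set of vertices with a marked vertex $\star$. Let $(M_j)_{j\in J}$ be a finite family of $\mathcal V\times\mathcal V$ matrices with entries in $[-1,1]$. A *walk* is a sequence $\mathbf a=(a_0,\dots,a_L)$ of vertices with $a_0=\star$. For a probability distribution $p$ on words $w\in J^L$, put
$$F_p(\mathbf a)=\sum_wp(w)\prod_{\ell=1}^LM_{w_\ell}(a_{\ell-1},a_\ell),\qquad\delta_L=\min_p\max_{\mathbf a}|F_p(\mathbf a)| .$$
Adding isolated vertices or repeating matrices does not change $\delta_L$. So we may assume that $\nu=|\mathcal V|$ and $|J|$ are powers of two.

**Lemma 3.** *There is a coupling $G$, with $S$ and $k$ depending only on $\nu$ and $|J|$, such that*
$$v_L(G)\ge4^{-S(L+1)}\nu^{-4L}\delta_L^2 .$$
*If $\delta_L=0$, then $G$ fails at every $L'>L$. For rational $M_j$, the entries of $G$ are algebraic and computable from the $M_j$.*

*Proof.* **Construction.** The probe has four registers $\mathsf V,\mathsf R,\mathsf F,\mathsf T$. The register $\mathsf V$ has one qubit per vertex, and $\mathsf R$ has basis states $r=(a,b,\sigma)\in\mathcal V^2\times\{0,1\}$. On $\mathsf V$ define
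$$U_{j,r}=\Big(\prod_{a'\ne a}X_{a'}\Big)^{\sigma}\mathrm{SWAP}_{ab}\;e^{-i\varphi X_b},\qquad\varphi=\tfrac12\arccos M_j(a,b),$$
with $\mathrm{SWAP}_{aa}=I$. When we average $U_{j,r}^\dagger Z_aU_{j,r}$ over $r$, the terms whose first index is not $a$ cancel in pairs. Hence
$$\frac1{2\nu^2}\sum_rU_{j,r}^\dagger Z_aU_{j,r}=\nu^{-2}\sum_bM_j(a,b)Z_b+(\text{a combination of the }Y_b).\tag{D1}$$

A *label* $z=(j,D,E)$ consists of a letter $j$, a $Z$-string $D$ on $\mathsf V$, and a Pauli string $E$ on $\mathsf R$. Write labels as bit strings, and give $\mathsf F$ one qubit per bit. On $\mathsf{VRF}$ put
$$U_z=\Big[(D\otimes E)\sum_rU_{j,r}\otimes|r\rangle\langle r|\Big]\otimes Z^z .$$

Let $\mathsf{VRF}$ have $s$ qubits, and give $\mathsf T$ exactly $2s$ qubits. Choose generators $N_1,\dots,N_{2s}$ of the Pauli group of $\mathsf{VRF}$, modulo phases, that all anticommute with $Z_\star$. For example, take the single-qubit $X$ and $Z$ operators and multiply each one other than $X_\star$ by $X_\star$.

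Let $\mathsf C$ be the Clifford circuit that applies each $N_i$ controlled on the $i$th qubit of $\mathsf T$, followed by a CNOT circuit on $\mathsf{VRF}$ that takes $Z_\star$ to $Z^{\otimes s}$. For a Pauli string $P$ on $\mathsf{VRF}$, let $\tilde P=\mathsf C(P\otimes I)\mathsf C^\dagger$. This is a Pauli string up to a sign, which plays no role below. Its $i$th factor on $\mathsf T$ is $Z$ if $P$ anticommutes with $N_i$, and $I$ otherwise. Therefore
$$\tilde Z_\star=O,\qquad\text{and }\operatorname{supp}\tilde P\text{ determines }P.\tag{D2}$$

The port has basis states $|z,T\rangle$, where $T$ ranges over Pauli strings on $\mathsf T$. The coupling is
$$G=\sum_{z,T}\mathsf C(U_z\otimes T)\mathsf C^\dagger\otimes|z,T\rangle\langle z,T| .$$

**Lower bound.** In $\Phi_{\tilde Z_a\tilde Z_b}$, the traces over $\mathsf F$ and $\mathsf T$ remove all cross terms between distinct port basis states. The operators $D$ and $E$ commute with $Z_a$. Thus (D1) gives
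$$\Phi_{\tilde Z_a\tilde Z_b}(\tau)=\nu^{-2}\sum_{z,T}M_{j(z)}(a,b)\;|z,T\rangle\langle z,T|\,\tau\,|z,T\rangle\langle z,T| .$$

Fix any deep blocks. Run the bulk alone, measuring the port in this basis in place of each coupling. Let $p$ be the distribution of the observed letters, listed in reverse time order. For each walk $\mathbf a$, the path with $P_\ell=\tilde Z_{a_{L-\ell}}$ and $Q_\ell=\tilde Z_{a_{L-\ell+1}}$ has amplitude $\nu^{-2L}F_p(\mathbf a)$. Lemma 1 gives the bound.

**Failure.** Suppose $F_p\equiv0$. Draw $w$ from $p$ and supply basis states to the port. Use the letters $w_L,\dots,w_1$ in the last $L$ rounds and a fixed letter in the earlier rounds. In every round choose $D,E,T$ uniformly and independently.

Given $w$, the amplitude of a path is a product of Pauli matrix elements of the averaged channels. Consider a path for which this product is nonzero.

- The average over $T$ forces $P_\ell=\tilde P'_\ell$ and $Q_\ell=\tilde Q'_\ell$ for strings $P'_\ell,Q'_\ell$ on $\mathsf{VRF}$.
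- By (D2), $P'_{L'}=Z_\star$ and $Q'_{\ell}=P'_{\ell-1}$ for $\ell\ge2$.
- Since $U_z$ acts on $\mathsf F$ as a tensor factor, all these strings are trivial on $\mathsf F$.
- The averages over $D$ and $E$ then force every $P'_\ell$ to be a $Z$-string on $\mathsf V$ alone.

The last $L$ rounds all have $\ell\ge2$. By (D1), they follow a walk $\mathbf a$ and contribute $\nu^{-2L}\prod_\ell M_{w_\ell}(a_{\ell-1},a_\ell)$. The earlier rounds contribute a factor independent of $w$. Averaging over $w$ gives zero, so $f\equiv0$ by Lemma 1. ∎

**Lemma 4.** *There are fixed sets $\mathcal V,J$, a constant $C_0$, and rational matrices $M_j$ computable from $n$, with the following property. If $\mathsf U$ halts on $n$, then $\delta_L=0$ for some $L$. Otherwise $\delta_L\ge2^{-n}C_0^{-L}$ for all $L\ge1$.*

*Proof.* **The machine.** We may assume that $\mathsf U$ is deterministic and has one tape, infinite to the right, with blank symbol $0$. It starts on a blank cell preceding $1^n$, moves its head at every step, and never leaves the tape.

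Let $\Sigma$ consist of the tape symbols and the (state, symbol) pairs, and put $K=|\Sigma|$. Transitions are rules $\alpha\beta\to\alpha'\beta'$ on adjacent symbols. The initial configuration with input $m$ on $d>m$ cells is $x^{m,d}=\triangleright1^m0^{d-m-1}$, where $\triangleright$ is the initial state paired with a blank.

Let $\mathcal R$ consist of the following functions on $\Sigma^2$:

- $\mathbf 1_{\alpha'\beta'}-\mathbf 1_{\alpha\beta}$ for each rule;
- $-\mathbf 1_{\alpha\beta}$ whenever $\alpha$ or $\beta$ contains the halting state;
- the zero function.

**Codewords.** The *body letters* are $t_\gamma,s^+_\gamma,s^-_\gamma$ for $\gamma\in\Sigma$, the functions $h\in\mathcal R$, and a spacer $\square$. The *end letters* are $e,e^+,e^-$. Together they form $J$. The codewords of size $d$ are:

- *start words* $s^\pm_{x_1}\cdots s^\pm_{x_d}e^\pm$, with one sign throughout and $x=x^{m,d}$ for some $0\le m<d$;
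- *move words* $t_{x_1}\cdots t_{x_{i-1}}\,\square\,h\,t_{x_{i+2}}\cdots t_{x_d}\,e$, with $1\le i<d$ and arbitrary symbols.

The codewords form a prefix-free regular language. Fix a complete deterministic automaton for it. Call a word *valid* if it begins with a codeword.

**Matrices.** The vertices are $\star$, a sink $\bot$, the automaton states, and four *tracks*. Tracks I, III and IV are copies of $\Sigma$, and track II is a single vertex.

For a body letter $j$, the table gives $M_j(\alpha,\beta)$, where $\beta$ lies in the track and $\alpha$ is in the same track or is $\star$. Square brackets are indicators, and $h(\star,\beta)=0$. For an end letter, the table gives $M_j(\alpha,\bot)$ for every $\alpha$ in the track.

| Letter | I | II | III | IV |
|---|---|---|---|---|
| $t_\gamma$ | $[\beta=\gamma]$ | $1/K$ | $0$ | $0$ |
| $\square$ | $1$ | $1/K$ | $0$ | $0$ |
| $h$ | $h(\alpha,\beta)$ | $1/K$ | $0$ | $0$ |
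| $s^+_\gamma$ | $[\beta=\gamma]$ | $1$ | $[\beta=\gamma]$ | $2^{-[\gamma=1]}[\beta=\gamma]$ |
| $s^-_\gamma$ | $[\beta=\gamma]$ | $1$ | $[\beta=\gamma]$ | $[\beta=\gamma]$ |
| $e$ | $1$ | $-1$ | $0$ | $0$ |
| $e^+$ | $1$ | $1$ | $1$ | $1$ |
| $e^-$ | $1$ | $1$ | $-1$ | $-2^{-n}$ |

Set $M_j(\bot,\bot)=1$ for all $j$. Set $M_j(q,q')=1$ if the automaton moves on $j$ from $q$ to a non-accepting state $q'$. Give $\star$ the same outgoing automaton edges as the initial state. All other entries are zero.

A word that is not valid gives weight one to exactly one walk through automaton states, and zero to the others. A valid word gives weight zero to all such walks.

If a valid word has a codeword of size $d$, its walks of nonzero weight spend $d$ steps in one track and then stay at $\bot$. As functions of the string visited in the track, its weights are as follows.

| Codeword | I | II | III | IV |
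|---|---|---|---|---|
| start $+$, $x=x^{m,d}$ | $\mathbf 1_x$ | $1$ | $\mathbf 1_x$ | $2^{-m}\mathbf 1_x$ |
| start $-$, $x=x^{m,d}$ | $\mathbf 1_x$ | $1$ | $-\mathbf 1_x$ | $-2^{-n}\mathbf 1_x$ |
| move, one rule $x\to x'$ | $\mathbf 1_{x'}-\mathbf 1_x$ | $-K^{-d}$ | $0$ | $0$ |
| move, halting string $x$ | $-\mathbf 1_x$ | $-K^{-d}$ | $0$ | $0$ |
| move, $h=0$ | $0$ | $-K^{-d}$ | $0$ | $0$ |

**The halting case.** Choose $d>n$ large enough to contain the computation. Take one move word for each step and one for the halting configuration. The configurations are distinct, so there are at most $K^d$ such words. Pad the list to exactly $K^d$ entries by repeating a move word with $h=0$.

Give each entry weight $1$, and give each of the two start words for $x^{n,d}$ weight $1/2$. Track I telescopes to zero, and the other three tracks cancel. After normalization, $F_p\equiv0$ with $L=d+1$.

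**The non-halting case.** Fix $p$ and put $\delta=\max_{\mathbf a}|F_p(\mathbf a)|$. Let $\iota$ be the probability that the word is not valid. Summing over the automaton walks gives $\iota\le\nu^L\delta$. Hence the contribution of the valid words to any $F_p(\mathbf a)$ has modulus at most
$$\delta'=\delta+\iota\le2\nu^L\delta .$$

Fix $d<L$, and let $p_m^\pm$ be the probabilities of the two start words for $x^{m,d}$. Tracks III and IV give
$$|p_m^+-p_m^-|\le\delta',\qquad|2^{-m}p_m^+-2^{-n}p_m^-|\le\delta' .$$
For $m\ne n$ we have $|2^{-m}-2^{-n}|\ge2^{-n-1}$, so $p_m^\pm\le2^{n+2}\delta'$.

For $m=n<d$, we follow Post [13]. Let $\mathcal K\subseteq\Sigma^d$ be the set of strings reachable from $x^{n,d}$ by applying rules in either direction. Each string in $\mathcal K$ has one head, and hence at most one successor. A halting string $x_*\in\mathcal K$ would have no successor. The property of eventually reaching $x_*$ would then be shared by the two ends of every rule application in $\mathcal K$, so $x^{n,d}$ would reach $x_*$. Therefore $\mathcal K$ contains no halting string.

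Now sum track I over $\mathcal K$. Move words contribute zero and start words contribute nonnegatively. Thus $p_n^++p_n^-\le K^d\delta'$.

The total probability $\pi_d$ of start words of size $d$ is therefore at most $2^{n+4}K^d\delta'$. By track II, the total probability $\pi'_d$ of move words of size $d$ satisfies
$$\pi'_d\le K^d(\pi_d+\delta')\le2^{n+5}K^{2d}\delta' .$$
Hence
$$1=\iota+\sum_{d<L}(\pi_d+\pi_d')\le2^{n+7}L\,(K^2\nu)^L\,\delta .$$
This gives $\delta\ge2^{-n}C_0^{-L}$ with $C_0$ independent of $n$. ∎

Applying Lemma 3 to the matrices of Lemma 4 proves Theorem 3. ∎

## Appendix E: Proofs of the Corollaries

**Corollary 1.** Single-qubit unitaries change the nine operators in (3) by an orthogonal linear transformation and a common conjugation. So it suffices to treat $G=e^{i(a_1XX+a_2YY+a_3ZZ)}$. Then
$$H_{ZZ}=\tfrac12\operatorname{Tr}_Ae^{2i(a_1XX+a_2YY)}=\lambda_3I,$$
and likewise $H_{XX}=\lambda_1I$ and $H_{YY}=\lambda_2I$.

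If some $\lambda_i\ne0$, use the diagonal coefficients $\lambda_i/\sum_j\lambda_j^2$ in the proof of Theorem 1(i). They give $\mu=1/\sum_j\lambda_j^2$. If all $\lambda_i$ vanish, then $\bar\Lambda$ is a Pauli channel with zero Bloch multipliers. A fresh maximally mixed port in the last round then gives $f\equiv0$. ∎

**Corollary 2.** Put $c=\cos\varphi$ and $s=\sin\varphi$. A partial swap with a qubit of Bloch vector $\mathbf r$ maps the probe's Bloch vector $\mathbf x$ to $c^2\mathbf x+s^2\mathbf r-cs\,\mathbf r\times\mathbf x$; see also Ref. [17].

Let $\tau$ be a Hermitian port operator of trace one, with Bloch vectors $\mathbf r_1,\mathbf r_2$ and correlation matrix $\Xi_{ij}=\operatorname{Tr}[\tau\,\sigma_i\otimes\sigma_j]$. Composing two partial swaps and extending by linearity, the Bloch matrix of $\Lambda_\tau$ is
$$c^4I-c^3s\,[\mathbf r_1+\mathbf r_2]_\times+c^2s^2\big(\Xi-(\operatorname{Tr}\Xi)I\big),\tag{E1}$$
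where $[\mathbf r]_\times\mathbf x=\mathbf r\times\mathbf x$. Its shift vector is $c^2s^2\mathbf r_1+s^2\mathbf r_2$, plus a term linear in the antisymmetric part of $\Xi$.

For $\tau_\gamma=\frac14(I+\gamma\sum_i\sigma_i\otimes\sigma_i)$, the map multiplies Bloch vectors by $\lambda(\gamma)=c^4-2\gamma c^2s^2$. This vanishes at $\gamma=c^2/(2s^2)$. An operator of trace one is therefore orthogonal to the span in (3), and Theorem 1(ii) shows that $G_\varphi$ eventually fails.

Now let $\varphi\to0$ and $L=\lceil\varphi^{-2}\rceil$. The operator $\tau_\gamma$ is a state for $-1\le\gamma\le\frac13$. At $\gamma=\frac13$, the channel applies a uniformly random nontrivial Pauli error with probability
$$p=\tfrac34\big(1-\lambda(\tfrac13)\big)=2\varphi^2+O(\varphi^4).$$
By Lemma 2, the bulk can record whether an error occurred. An error multiplies Bloch vectors by $-\frac13$.

Use $\gamma=\frac13$ until the first error and $\gamma=-1$ afterwards, where $\lambda(-1)=1-s^4$. The loss is that of the uncoupled probe, multiplied by
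$$(1-p)^L-\frac13\sum_{t=1}^Lp(1-p)^{t-1}(1-s^4)^{L-t}\ \longrightarrow\ e^{-2}-\frac{1-e^{-2}}3<0 .$$
Using $\gamma=0$ throughout gives the multiplier $c^{4L}\to e^{-2}>0$. For small $\varphi$, a random mixture of the two strategies therefore gives $f\equiv0$.

The uncoupled probe has mean squared loss $(q^{L+1})_{33}\ge\frac14$, with $q$ as in (A2). So maximally mixed ports give $\mathbb Ef^2\ge c^{8L}/4$, which tends to $e^{-4}/4>1/250$. ∎

**Corollary 3.** The map $\Xi\mapsto\Xi-(\operatorname{Tr}\Xi)I$ is invertible. By (E1), the Bloch matrix for $G_\varphi$ takes every value as $\tau$ ranges over Hermitian operators of trace one. Hence $I$ and the nine operators in (3) are linearly independent. The shift vector also takes every value, so $I,H_{XI},H_{YI},H_{ZI}$ are linearly independent.

Take $G_\varphi^{\otimes S}$, acting trivially on any extra port qubits. Tensor products of independent families are independent. So for each $a\subseteq[S]$, the operator $I_B$ and the $H_{PQ}$ with $\operatorname{supp}P=[S]$ and $\operatorname{supp}Q=a$ are linearly independent.

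The Gram determinant of each such family is therefore a real-analytic function on $U(2^{S+k})$ that is not identically zero. The same holds for the Gram determinant of the $G_P$, as swapping the probe with $S$ port qubits shows. The unitary group is connected, so the zero sets of these finitely many functions are closed and have Haar measure zero. Outside their union, $\mathcal A_1$ is empty and $G$ has full rank. Theorem 1(ii) applies. ∎
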